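\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\LPH}{\textit{TPhL}}
\newcommand{\rel}[1]{\mathbin{\mathsf{#1}}}
\newcommand{\bef}{\mathbin{\triangleright}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Set}{\mathrm{Settled}}
\newcommand{\Sw}{\mathrm{Sw}}

\title{The Limits of Punctual Stream Processing with Phenesthe+}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pitsikalis, Lisitsa and Totzke call a stream processor for their temporal logic \LPH\ \emph{proper} if its verdicts are correct, are never withdrawn, and are issued as soon as the stream determines them. They state that their engine, Phenesthe+, is proper. We ask for which sets of Allen relations a proper processor can be computed at all.

We answer this for all 128 sets of relations. We consider ground formulae and verdicts on bounded intervals, over streams that may contain overlapping input intervals and that show which of them are still open. For a fixed formula, deciding whether a verdict is determined takes polynomial time if \textsf{before} is not available. With \textsf{before}, alone or together with \textsf{meets}, the problem is in coNP, and is coNP-complete for some formula. With \textsf{before} and any one of the other five relations, it is undecidable for some formula. Hence no algorithm is a proper processor for the whole logic, even if verdicts may be late by an arbitrary finite time.
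\end{abstract}

\section{Introduction}

A complex event processing system has to report on a stream that it has only partly seen. If it reports too early it may be wrong, and if it reports too late the report may be useless. Ideally, it reports at the first instant at which the rest of the stream no longer matters. For Linear Temporal Logic (LTL), finite-state monitors achieve this~\cite{BLS11}.

The logic \LPH\ of the Phenesthe system~\cite{PLL21,PLT23} goes beyond LTL. It describes phenomena that hold on overlapping intervals, and combines them with the seven relations of Allen~\cite{Allen83}. Negation of such phenomena is left out for the sake of efficiency. Pitsikalis, Lisitsa and Totzke~\cite{PLT23} formalise ideal reporting by three criteria, namely correctness, monotonicity and punctuality, and call a processor \emph{proper} if it meets all three. They state, without a formal proof, that Phenesthe+ is proper when it runs with step one and no retaining threshold.

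In this work, we determine when a proper processor can be computed. The answer depends on a feature peculiar to \LPH: its relation \textsf{before} only pairs \emph{contiguous} intervals. Contiguity says that nothing starts or ends in between, so it is a weak negation, which applies to end points and not to intervals. It can also be spoiled by an interval that ends arbitrarily far in the future.

We fix a ground formula and ask whether its truth value on a given bounded interval is the same in all continuations of a given stream prefix. The input may contain overlapping intervals, and a prefix shows which of them are still open. Our contributions are:
\begin{itemize}
\item We show that the problem is in P if no overlapping input occurs under \textsf{before}.
\item We show that it is in coNP if the only relations are \textsf{before} and \textsf{meets}, and that it is coNP-complete for a formula whose only relation is \textsf{before}.
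\item For each of the five remaining relations, we give a formula that uses only that relation and \textsf{before}, and for which the problem is undecidable. No algorithm processes such a formula properly, even with unbounded finite delays.
\end{itemize}
The least expected case is \textsf{equals}, which cannot compare two different end points. We show that it can force an input phenomenon to grow, one point at a time, into a linear order, which then does the comparing.

Section~\ref{sec:language} recalls the language, and Section~\ref{sec:stream} defines the problem and states the classification. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bounds. Section~\ref{sec:related} discusses related work and the consequences for Phenesthe+.

\section{The Language of Phenesthe}
\label{sec:language}

We follow~\cite{PLT23}. As in the expressiveness study of that paper, predicates are ground and we call them propositions.

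\textbf{Syntax.} There are \emph{event}, \emph{state} and \emph{dynamic} propositions. The formulae of $\Phi^\bullet$ hold at instants and those of $\Phi^-$ hold on disjoint intervals. Both kinds are built from event and state propositions only, using the Boolean connectives and the operators $\mathsf{start}$, $\mathsf{end}$, $\in$, $\rightarrowtail$, $\looparrowright$, $\sqcup$, $\sqcap$, $\setminus$ and $\mathsf{filter}$. The formulae of $\Phi^=$ are built from these formulae and from dynamic propositions using the relations
\[
\mathsf{before},\ \mathsf{meets},\ \mathsf{overlaps},\ \mathsf{starts},\ \mathsf{finishes},\ \mathsf{contains},\ \mathsf{equals}.
\]
Only some argument places accept formulae of $\Phi^\bullet$; both places of \textsf{before} do. For a set $S$ of relations, $\LPH[S]$ is the set of formulae that use no relation outside $S$. We abbreviate $\phi\rel{before}\psi$ to $\phi\bef\psi$, and let $\bef$ associate to the left.

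\textbf{Semantics.} A \emph{prefix} $\M_t$ has the instants $0,\dots,t$. Its intervals are the \emph{bounded} ones, $[x,y]$ with $x<y\le t$, and the \emph{open} ones, $[x,\infty)$ with $x\le t$. It assigns a set of instants to each event proposition, a set of pairwise disjoint intervals to each state proposition, and an arbitrary set of intervals to each dynamic proposition.

As in the clauses of~\cite{PLT23}, the relations are evaluated over bounded intervals, and an instant $x$ counts as $[x,x]$. Write $\phi[x,y]$ if $\phi$ holds on $[x,y]$, and call $x$ a \emph{start} and $y$ an \emph{end} of $\phi$. On $[x,y]$:
\begin{itemize}
\item $\phi\bef\psi$ holds iff there are $x'<y'$ with $\phi[x,x']$ and $\psi[y',y]$ such that no end of $\phi$ and no start of $\psi$ lies strictly between $x'$ and $y'$. We call $(x',y')$ the \emph{gap}.
\item $\phi\rel{meets}\psi$ holds iff $\phi[x,z]$ and $\psi[z,y]$ for some $z$.
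\item $\phi\rel{overlaps}\psi$ holds iff $\phi[x,y']$ and $\psi[x',y]$ for some $x<x'<y'<y$.
\item $\phi\rel{starts}\psi$ holds iff $\psi[x,y]$, and $\phi[x,y']$ for some $y'<y$.
\item $\phi\rel{finishes}\psi$ holds iff $\psi[x,y]$, and $\phi[x',y]$ for some $x'>x$.
\item $\phi\rel{contains}\psi$ holds iff $\phi[x,y]$, and $\psi[x',y']$ for some $x'>x$ and $y'<y$.
\item $\phi\rel{equals}\psi$ holds iff $\phi[x,y]$ and $\psi[x,y]$.
\end{itemize}

Our constructions need only four of the other operators. Call an instant a \emph{stop} if it satisfies $\beta\wedge\neg\alpha$. The intervals of $\alpha\rightarrowtail\beta$ begin at those $\alpha$-instants $x$ for which every earlier $\alpha$-instant is followed by a stop before $x$. Each ends at the next stop, or is open if there is none. The formula $\mathsf{start}(\phi)$ holds where a bounded or open interval of $\phi$ begins, and $\mathsf{end}(\phi)$ holds where one ends. Finally, $\alpha\in\phi$ holds at the $\alpha$-instants inside an interval of $\phi$, end points included.

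\section{Stream processing}
\label{sec:stream}

To \emph{restrict} $\M_{t'}$ to $t\le t'$, delete all that begins after $t$, and replace each $[x,y]$ with $x\le t<y$ by $[x,\infty)$. A prefix is an \emph{extension} of each of its restrictions, and so of itself. A \emph{stream} is a sequence $\M_0,\M_1,\dots$ in which each prefix extends the previous one.

Let $I$ be an instant or a bounded interval of $\M_t$. We say that $\phi$ is \emph{settled} on $I$ in $\M_t$ if it has the same truth value on $I$ in all extensions of $\M_t$.

\textbf{Example.} Suppose that at time $10$ we have seen an $\mathit{arrival}$ at instant $1$, and that the dynamic input $\mathit{repair}$ holds on $[2,\infty)$ and $[4,6]$. Then $\mathit{arrival}\bef\mathit{repair}$ holds on $[1,6]$. It is not settled there: if the first repair ends at $12$, the formula holds on $[1,12]$ instead.

\textbf{Proper processors.} A \emph{processor} for $\phi$ maps each pair $(\M_t,I)$ to a \emph{verdict}, true or false, or to `unknown'. The criteria of~\cite{PLT23} are as follows.
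\begin{itemize}
\item \emph{Correctness}: every verdict is the truth value of $\phi$ on $I$ in $\M_t$.
\item \emph{Monotonicity}: a verdict for $\M_t$ is repeated for every extension of $\M_t$.
\item \emph{Punctuality}: if $\phi$ is settled on $I$ in $\M_t$, then a verdict is issued.
\end{itemize}
We read the later models in the original definition of punctuality as ranging over all continuations. Reading them as the one continuation that actually occurs would only demand more. The processors of~\cite{PLT23} also report on ongoing intervals. Our upper bounds do not address those reports, and our lower bounds do not need them.

Correctness and monotonicity allow a verdict only if $\phi$ is settled, and punctuality then requires it. So $\phi$ has exactly one proper processor. A fixed formula can be evaluated bottom up in polynomial time. Computing the proper processor therefore amounts to solving the following problem, in which a prefix is listed instant by instant.
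\[
\Set(\phi):\quad\text{given $\M_t$ and $I$, is $\phi$ settled on $I$ in $\M_t$?}
\]
We also consider a weaker criterion. A processor is \emph{eventually punctual} if on every stream, whenever $\phi$ becomes settled on some $I$, it issues a verdict for $I$ at some time.

\begin{theorem}
\label{thm:main}
Let $S$ be a set of relations.
\begin{enumerate}
\item If $\mathsf{before}\notin S$, then $\Set(\phi)$ is in {\rm P} for every $\phi\in\LPH[S]$.
\item If $\mathsf{before}\in S\subseteq\{\mathsf{before},\mathsf{meets}\}$, then $\Set(\phi)$ is in {\rm coNP} for every $\phi\in\LPH[S]$, and is {\rm coNP}-complete for some $\phi\in\LPH[S]$.
\item Otherwise, there is $\phi\in\LPH[S]$ such that $\Set(\phi)$ is $\Pi^0_1$-complete, and no computable processor for $\phi$ is correct, monotone and eventually punctual.
\end{enumerate}
The formulae for the lower bounds use neither $\looparrowright$ nor $\mathsf{filter}$.
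\end{theorem}

This is the combination of Theorems~\ref{thm:p}, \ref{thm:conp}, \ref{thm:hard} and~\ref{thm:undec} below.

\section{Upper bounds}
\label{sec:upper}

In this section we show that, in the first two cases of Theorem~\ref{thm:main}, it is enough to look a constant number of instants ahead.

\subsection{Preliminaries}

Let $w(\M_t)$ be the word of length $t+1$ that records the events at each instant and, for each state proposition, whether the instant is the first, an inner or the last point of one of its intervals. Extending a prefix appends letters to this word. The set of words of this form is definable in monadic second-order logic (MSO). So is every formula without dynamic propositions, since the semantic clauses of~\cite{PLT23} are MSO definitions; see also the translations in Section~4 of that paper. This is all that we use here about $\Phi^\bullet$ and $\Phi^-$.

Equivalence of words up to a given MSO quantifier rank is a congruence of finite index, and this gives the following standard fact.

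\begin{lemma}[see {\cite[Chapter 7]{Libkin04}}]
\label{lem:mso}
For every alphabet and every $k$ there is a constant $c$ with the following property. For each word $v$ there is a word $v'$ of length at most $c$ such that, for every word $u$, the words $uv$ and $uv'$ satisfy the same MSO formulae of quantifier rank at most $k$, with positions of $u$ as parameters.
\end{lemma}

\subsection{No dynamic input under \textsf{before}}

\begin{theorem}
\label{thm:p}
If no dynamic proposition occurs in an argument of \textup{\textsf{before}} in $\phi$, then $\Set(\phi)$ is in {\rm P}.
\end{theorem}
\begin{proof}
Call a maximal subformula without dynamic propositions \emph{basic}. Then $\phi$ is built from basic formulae and dynamic propositions by the six relations other than \textsf{before}, and these refer only to subintervals of the current interval. So the value of $\phi$ on $I$ in an extension of $\M_t$ is determined by the bounded dynamic intervals of $\M_t$ and by the values of the basic formulae inside $[0,t]$.

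By Lemma~\ref{lem:mso}, the same values arise in an extension by at most $c$ instants that leaves the dynamic propositions unchanged, where $c$ depends only on $\phi$. There are constantly many such extensions, and we evaluate $\phi$ in each.
\end{proof}

\subsection{The relations \textsf{before} and \textsf{meets}}

\begin{theorem}
\label{thm:conp}
If $\phi\in\LPH[\{\mathsf{before},\mathsf{meets}\}]$, then $\Set(\phi)$ is in {\rm coNP}.
\end{theorem}
\begin{proof}
Let $\M'$ extend $\M_t$. We construct an extension $\M''$ of $\M_t$ by constantly many instants in which $\phi$ has the same value on $I$ as in $\M'$. This suffices, because $\M''$ has polynomial size and can be guessed.

\emph{Colours.} View $\phi$ as a tree whose leaves are dynamic propositions and formulae of $\Phi^\bullet\cup\Phi^-$. Each node denotes a binary relation on instants. Here \textsf{meets} is composition, and $\psi\bef\chi$ is the composition of $\psi$, a gap relation and $\chi$. The gap relation is first-order definable from the ends of $\psi$ and the starts of $\chi$. Thus each node is a composition $e_1\cdots e_k$ of leaves and gap relations. For each node, let $\mathit{In}_0$ and $\mathit{Out}_k$ be the set of all instants, and put
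\begin{equation}
\label{eq:inout}
\begin{aligned}
\mathit{In}_i&=\{y:(x,y)\in e_i\text{ for some }x\in \mathit{In}_{i-1}\},\\
\mathit{Out}_{i-1}&=\{x:(x,y)\in e_i\text{ for some }y\in \mathit{Out}_{i}\}.
\end{aligned}
\end{equation}
The ends of the node are $\mathit{In}_k$ and its starts are $\mathit{Out}_0$. We regard the gap relations in~\eqref{eq:inout} as defined from these sets for the lower nodes. By induction on the nodes, the system~\eqref{eq:inout} then has exactly one solution in each prefix. The \emph{colour} of an instant is the list of the sets that contain it.

\emph{Saturation.} For a dynamic proposition $P$, let $\Pi_P$ be the set of colour pairs of the bounded $P$-intervals of $\M'$. Call a pair $x<y$ \emph{admissible} for $P$ if $y>t$, its colour pair is in $\Pi_P$, and either $x>t$ or $P$ holds on $[x,\infty)$ in $\M_t$. All bounded $P$-intervals of $\M'$ that end after $t$ are admissible.

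Adding all admissible pairs to each $P$ keeps~\eqref{eq:inout} true. Indeed, suppose $e_i=P$, the pair $(x,y)$ is admissible and $x\in\mathit{In}_{i-1}$. Some $P$-interval $[x',y']$ of $\M'$ has the same colours. Then $x'\in\mathit{In}_{i-1}$, so $y'\in\mathit{In}_i$, and so $y\in\mathit{In}_i$. The argument for $\mathit{Out}$ is symmetric.

\emph{Shortening.} Annotate $w(\M')$ with the colours, and write it as $uv$ with $|u|=t+1$. Add flags to the positions of $u$ that record membership in $u$ and the starts of the open dynamic intervals of $\M_t$. For each $e_i$ that is a dynamic proposition, also flag the instants that its bounded intervals in $\M_t$ contribute to each right-hand side of~\eqref{eq:inout}. Consider the following statement:
\begin{quote}
the word encodes events and states correctly, and its colours solve~\eqref{eq:inout} when each $P$ consists of its intervals in $\M_t$ and all admissible pairs.
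\end{quote}
It is true of $uv$. Thanks to the flags it is expressed by an MSO sentence, whose alphabet and quantifier rank depend only on $\phi$. Apply Lemma~\ref{lem:mso} to $v$, with a rank that also covers the definitions of the non-dynamic leaves.

Let $\M''$ take its events and states from $uv'$. Give each $P$ its intervals in $\M_t$, including the open ones, and all admissible pairs of $uv'$. Then $\M''$ extends $\M_t$, and by uniqueness the colours of $uv'$ are those of $\M''$. Hence the gap relations and the leaves of $\M'$ and $\M''$ agree inside $[0,t]$. None of these relations moves backwards in time, so $\phi$ has the same value on $I$ in both.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

We first show how an interval in the past can test whether something happens in the future. We then use such tests to check computations.

\subsection{Switches}

For $\alpha\in\Phi^\bullet$, the formula
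\[
\mathtt{Y}\alpha=\mathsf{end}(\alpha\rightarrowtail\neg\alpha)\vee\bigl(\alpha\wedge\neg\mathsf{start}(\alpha\rightarrowtail\neg\alpha)\bigr)
\]
holds iff $\alpha$ held at the previous instant. Let $\top$ be a tautology and $\ell$ an event proposition, and put $W=\top\in(\neg\mathtt{Y}\top\rightarrowtail\ell)$. In our prefixes $\ell$ first occurs at an instant $L>0$, so in all extensions $W$ holds exactly on $[0,L]$. We call a formula $W\wedge e$, with $e$ a fresh event, \emph{pinned}. It holds at instants of $[0,L]$ that we choose, and no extension can make it hold elsewhere.

For pinned $p,p',q$, put
\[
\Sw(\chi)=p'\bef(p\bef\chi\bef q).
\]
A \emph{switch} is a segment of $[0,L]$ with instants $x_0<x_1<s<s_1<x_2<s_2$, followed by two distinct instants $y_1,y_2$ in either order. In the segment, $p'$ holds at $x_0$, $p$ holds at $x_1$ and $x_2$, and $q$ holds at $y_1+1$ and $y_2+1$.

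\begin{lemma}
\label{lem:switch}
Take disjoint switches, and let $p,p',q$ hold only at the listed instants. Suppose that in an extension the intervals of $\chi$ that start in $[0,L]$ are the following: $[s_1,y_1]$ and $[s_2,y_2]$ for every switch and, for some switches said to be \emph{on}, intervals from $s$ that end after $L$. Then $\Sw(\chi)$ holds on exactly one interval per switch. This is $[x_0,y_2+1]$ if the switch is on, and $[x_0,y_1+1]$ if it is off.
\end{lemma}
\begin{proof}
From $x_2$, the formula $p\bef\chi$ has the single interval $[x_2,y_2]$. From $x_1$, it has $[x_1,y_1]$ if the switch is off, and only intervals ending after $L$ if it is on. Applying ${}\bef q$ discards the intervals ending after $L$ and lengthens the others by one. So the first remaining start after $x_0$ is $x_1$ if the switch is off, and $x_2$ if it is on.
\end{proof}

\begin{theorem}
\label{thm:hard}
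There is $\theta\in\LPH[\{\mathsf{before}\}]$ such that $\Set(\theta)$ is {\rm coNP}-hard.
\end{theorem}
\begin{proof}
With dynamic propositions $V,C$ and pinned $o,m,f$, let
\[
\theta=\bigl(o\bef(\Sw(V)\bef C\bef m)\bigr)\bef f .
\]
Take a CNF with variables $v_1,\dots,v_n$ and clauses numbered $1,\dots,h$. We may assume that the all-false assignment does not satisfy it and that every literal occurs in it: add a unit clause with a fresh variable, and the clauses $v_i\vee\neg v_i$.

The prefix $\M_L$ contains $n+2$ switches, then instants $c'_j<c_j<m_j$ for $j=0,\dots,h$ in turn, and then $L$. We leave ample space between named instants. The formula $o$ holds at $o_1$ and $o_2$, just before switches $n+1$ and $n+2$. The formula $m$ holds at the $m_j$, and $f$ holds at $L$. In every switch $V$ holds on $[s_1,y_1]$ and $[s_2,y_2]$, and in the first $n$ it also holds on $[s,\infty)$. An extension can therefore turn on any subset of the first $n$ switches, and no others. We read this subset as a truth assignment. The intervals of $C$ lead
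\begin{itemize}
\item from $y_1+2$ of switch $i\le n$ to $c_j$, for each clause $j$ containing $\neg v_i$;
\item from $y_2+2$ of switch $i\le n$ to $c_j$, for each clause $j$ containing $v_i$;
\item from $y_1+2$ of switch $n+1$ to $c'_1,\dots,c'_h$, and from $y_1+2$ of switch $n+2$ to $c'_0$.
\end{itemize}

By Lemma~\ref{lem:switch}, every end of $\Sw(V)$ is immediately followed by a start of $C$. So the ends of $\Sw(V)\bef C$ are all the $c'_j$, and the $c_j$ of the satisfied clauses. Applying ${}\bef m$ selects the last end before each $m_j$. The resulting interval to $m_0$ starts in switch $n+2$, and one to $m_j$ starts in switch $n+1$ iff clause $j$ is false. Applying $o\bef{}$ leaves $[o_2,m_0]$, and $[o_1,m_j]$ for each false clause $j$. Finally, ${}\bef f$ selects the last end.

Hence $\theta$ holds on $[o_2,L]$ iff no clause is false. It fails there in $\M_L$, so it is settled there iff the CNF is unsatisfiable.
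\end{proof}

\subsection{Required and forbidden patterns}

From now on, $r$ is one of \textsf{starts}, \textsf{finishes}, \textsf{contains}, \textsf{overlaps} and \textsf{equals}.

Let $\Sigma$ be an alphabet. A \emph{marker} is a subset of $\Sigma$, and it holds at the positions of a word that carry one of its letters. An \emph{edge symbol} comes with a source marker and a target marker. A \emph{diagram} is a word together with, for each edge symbol, a set of intervals $[x,y]$, $x<y$, from source positions to target positions. \emph{Patterns} are built from markers and edge symbols with \textsf{before} and $r$, where no argument of $r$ is a marker. They are evaluated in diagrams as in Section~\ref{sec:language}. We identify a pattern with its set of intervals, and say that it \emph{occurs} if this set is non-empty.

A \emph{scheme} consists of finitely many edge symbols, finitely many \emph{required} and \emph{forbidden} patterns, and a regular language $\mathcal L\subseteq\Sigma^*$. Each word of $\mathcal L$ ends with a letter $\dashv$ that occurs nowhere else in it. A \emph{solution} is a diagram on a word of $\mathcal L$ in which every required pattern occurs and no forbidden one does. A \emph{seed} is a word that contains neither $\dashv$ nor a letter of a target marker.

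The logic cannot say directly that a pattern never occurs, since \textsf{before} needs some occurrence at the far end of its gap. In the next lemma we supply these occurrences in the prefix.

\begin{lemma}
\label{lem:scheme}
For every scheme there are $\phi\in\LPH[\{\mathsf{before},r\}]$ and an interval $I$ as follows. From each seed $u$ one can compute a time $t_u$ and the prefixes of a stream $(\M^u_t)_t$ such that, for all $t\ge t_u$,
\begin{enumerate}
\item $\phi$ is false on $I$ in $\M^u_t$, and
\item $\phi$ is true on $I$ in some extension of $\M^u_t$ iff the word of some solution begins with $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
The segment $[0,L]$ will depend only on the scheme, and contains no start of an open interval. The diagram is written after $L$.

\emph{The word.} Take a complete deterministic automaton for $\mathcal L$, and add a blank letter that loops at every state. We use one event for each pair of a letter and a state. Instant $L$ carries the blank and the initial state. Using $\mathtt Y$, write a formula $\mathit{Bad}\in\Phi^\bullet$ that holds unless three conditions are met: exactly one of these events holds, its state results from the previous state by reading its letter, and an accepting state is reachable from its state. Let $\mathit{Acc}$ say that the state is accepting. If $\mathit{Acc}$ holds somewhere after $L$ and $\mathit{Bad}$ holds nowhere after $L$, then the non-blank letters after $L$ spell a word of $\mathcal L$.

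\emph{Translation.} For $\alpha\in\Phi^\bullet$ let $\tilde\alpha=(W\wedge e)\vee(\neg W\wedge\alpha)$, with a fresh event $e$ for each use. This formula agrees with $\alpha$ after $L$, and we can place it freely in $[0,L]$. Read a marker as the disjunction of the events of its letters. To translate a pattern, replace each occurrence of a marker $\mu$ by $\tilde\mu$, and each occurrence of an edge symbol $E$, with source $\mu$ and target $\mu'$, by
\begin{equation}
\label{eq:edge}
\tilde\mu\bef(\tilde\top\bef P_E)\bef\tilde\mu',
\end{equation}
where $P_E$ is a dynamic proposition. Let $\psi_1,\dots,\psi_k$ be the translations of the required and forbidden patterns, together with $\widetilde{\mathit{Acc}}$ (required) and $\widetilde{\mathit{Bad}}$ (forbidden).

\emph{Samples.} A \emph{sample} of $\psi_i$ is a segment on which it holds, built as follows. Assign $[0,1]$ to the pattern and work downwards, giving the two arguments of each relation rational subintervals that witness it. A marker, which is always an argument of \textsf{before}, gets the appropriate end point. Scale by a large integer, and make each $\tilde\mu$ hold at its point. If an occurrence of~\eqref{eq:edge} gets $[x,y]$, choose $g$ with $x<g$ and $g+2<y$. Put $\tilde\mu$ at $x$, $\tilde\top$ at $g$, $P_E$ on $[g+1,g+2]$ and $\tilde\mu'$ at $y$, and assign $[g,g+2]$ and $[x,g+2]$ to the two inner subformulae. Choose the segments $[g,g+2]$ pairwise disjoint. If $\psi_i$ is in $\Phi^\bullet$, its sample is a single instant.

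Divide $[0,L)$ into $k$ consecutive zones, and put two disjoint samples of $\psi_i$ in zone $i$. We claim that, in every extension,
\begin{quote}
$(*)$ for each subformula of $\psi_i$ that was assigned an interval, its only intervals that start in $[0,L]$ are the two assigned ones.
\end{quote}
This is clear for the formulae $\tilde\alpha$ and for $\tilde\top\bef P_E$. Assume it for $\chi$ and $\chi'$. In $\chi\bef\chi'$, the first start of $\chi'$ after an assigned end of $\chi$ is the one in the same sample, and no end of $\chi$ intervenes. In $\chi\mathbin{r}\chi'$, the two witnesses intersect and one of them begins at the start of the whole interval. If that start is in $[0,L]$, then this witness is an assigned one, so the other witness starts in $[0,L]$ as well and belongs to the same sample. This proves~$(*)$.

By $(*)$, no interval of these subformulae or of $P_E$ leads from $[0,L]$ to a later instant. The samples therefore have no influence on intervals after $L$, not even through gaps. After $L$, all occurrences of~\eqref{eq:edge} for $E$ define the same set of intervals, and these lead from source instants to target instants. Deleting the blank instants thus gives a diagram. The relations depend only on the order of end points, so a pattern occurs in this diagram iff its translation has a start after $L$.

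\emph{The formula.} Add a switch to zone $i$, with its own pinned formulae. Put $x_0,\dots,s_2$ before the samples, and let $y_1,y_2$ be the ends of the two samples. If $\psi_i$ is forbidden, $y_1$ ends the earlier sample. If $\psi_i$ is required, $y_2$ does.

Let $\delta_i=D_i\bef d_i$, with a fresh dynamic $D_i$ and a pinned $d_i$. Placing $d_i$ directly after the ends of $D_i$, we make $\delta_i$ hold on exactly three intervals in every extension. One is $[s,L]$. For $j=1,2$, another leads from $s_j$ to the instant just before the sample that ends at $y_j$. By $(*)$, Lemma~\ref{lem:switch} applies to $\chi=\delta_i\bef\psi_i$, and the switch is on iff $\psi_i$ has a start after $L$.

Let the pinned $q'_i$ hold at a single instant strictly between the two instants of $q$, and put $\nu_i=\Sw(\delta_i\bef\psi_i)\bef q'_i$. Say that $\psi_i$ is \emph{respected} if it is required and has a start after $L$, or is forbidden and has none. If $\psi_i$ is respected, $\nu_i$ holds exactly on the interval from $x_0$ to the instant of $q'_i$. Otherwise it holds nowhere. Let $\phi=\nu_1\bef\cdots\bef\nu_k$, and let $I$ lead from $x_0$ of the first zone to the instant of $q'_k$. Then $\phi$ holds on $I$ iff every $\psi_i$ is respected.

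\emph{The stream.} After $L$, the stream $\M^u$ carries the letters of $u$, each preceded by three blanks, and then blanks forever, all with the correct states. Let $t_u$ be the instant at which $u$ is complete. For every $x>L$, each $P_E$ holds on $[x,\infty)$, and it has no bounded interval after $L$.

Since $\mathit{Acc}$ never holds after $L$, item 1 follows. If $\phi$ holds on $I$ in an extension, then the diagram read off above is a solution that begins with $u$.

Conversely, take such a solution. Extend $\M^u_t$ by its remaining letters, each preceded by three blanks. For each $E$-edge from the letter at instant $x$ to the letter at instant $y$, add $[x+2,y-1]$ to $P_E$. As $u$ is a seed, $y-1>t$, so the result is an extension of $\M_t^u$. After $L$, the formula $\tilde\top\bef P_E$ holds exactly on the intervals $[x+1,y-1]$. Each of these has a source instant directly before it and a target instant directly after it. So~\eqref{eq:edge} holds exactly on the given edges, and every $\psi_i$ is respected.
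\end{proof}

Letters may carry any annotation that a finite automaton can check. We will therefore describe markers simply as sets of positions. The following lemma is how \textsf{before} moves an end point and detects a missing one.

\begin{lemma}
\label{lem:shift}
Let a marker $\mu$ hold at $x_1<\dots<x_N$, and let $\mu_0$ and $\mu_1$ hold at the $x_i$ with even and with odd $i$. Suppose that all ends of a pattern $X$ are in $\mu$.
\begin{enumerate}
\item $X\bef\mu$ consists of the intervals $[x,x_{i+1}]$ with $[x,x_i]\in X$ and $i<N$.
\item If $i+2\le N$ and $x_i$ is an end of $X$ but $x_{i+1}$ is not, then $X\bef\mu\bef\mu$ shares an interval with $X\bef\mu_c$ for some $c$.
\item If $x_1,\dots,x_{N-1}$ are all ends of $X$, then $X\bef\mu_c\subseteq X\bef\mu$ for both $c$.
\end{enumerate}
The mirror images hold for $\mu\bef X$ when all starts of $X$ are in $\mu$.
\end{lemma}
\begin{proof}
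Item 1 is the definition of \textsf{before}. The first $\mu_c$-position after $x_i$ is $x_{i+1}$ or $x_{i+2}$. In the second case, $[x,x_i]\in X$ yields $[x,x_{i+2}]\in X\bef\mu_c$ exactly when $x_{i+1}$ is not an end of $X$. This gives items 2 and 3.
\end{proof}

\subsection{Building an order with \textsf{equals}}
\label{sec:equals}

Let $r=\mathsf{equals}$. We want an edge symbol $U$ that links every marked position to every later one. No pattern can demand an edge for each \emph{pair} of positions. We therefore let an auxiliary position demand each edge, and use the edges obtained so far to check that the next auxiliary positions omit none.

Consider words with a factor of the shape
\[
b_1\ \ d_2\,b_2\,Z^2\ \ d_3\,b_3\,Z^3\ \cdots\ d_N\,b_N\,Z^N\ \ z_\infty\qquad(N\ge2),
\]
where each $Z^j$ is a non-empty block of positions. The marker $B$ holds at the $b_j$. The marker $Z$ holds in the blocks and at $z_\infty$, and $Z_0,Z_1$ split it by parity. The marker $Z_{\mathrm{first}}$ holds at the first position of each block and at $z_\infty$. The marker $Z_{\mathrm{2nd}}$ holds only at the second position of $Z$.

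Edges $U$ lead from $B$ to the positions $d_j$. Edges $F$ and $H$ lead from $B$ into the blocks. We say that $z$ has the \emph{$F$-value} $i$ if $[b_i,z]\in F$, and likewise for $H$; a position might have several values. We call $U$ \emph{complete up to $j$} if it contains $[b_i,d_h]$ for all $i<h\le j$, and \emph{complete} if this holds for $j=N$.

\begin{lemma}
\label{lem:order}
There are finitely many required and forbidden patterns such that $U$ is complete in every diagram of this shape that obeys them. If $|Z^j|=j-1$ for all $j$, then $U,F,H$ can be chosen so as to obey them.
\end{lemma}
\begin{proof}
For patterns $X,Y$ whose starts are in $B$, let $K(X,Y)$ be the pair of patterns
\[
(B\bef X)\rel{equals}Y,\qquad\bigl(U\bef(B\bef X)\bigr)\rel{equals}Y .
\]
We say that the pair occurs if one of its members does. It has two properties.
\begin{itemize}
\item[(K1)] If $K(X,Y)$ occurs, then $[b_h,y]\in X$ and $[b_i,y]\in Y$ for some $y$ and some $i<h$.
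\item[(K2)] If $U$ is complete up to $j-1$, and $[b_h,y]\in X$ and $[b_i,y]\in Y$ with $i<h\le j$, then $K(X,Y)$ occurs.
\end{itemize}
(K1) holds because both left-hand sides move the start of an interval of $X$ strictly to the left. For (K2), note that $[b_{h-1},y]\in B\bef X$. If $i=h-1$, the first pattern occurs. Otherwise $[b_i,d_{h-1}]\in U$, and the second occurs. The point of (K2) is that it reaches $b_j$, one step beyond the part where $U$ is known to be complete.

Put $\pi=(U\bef H)\rel{equals}F$ and $J=B\bef Z$. Thus $J$ links each $b_j$, $j\ge2$, to the first position of $Z^j$. The patterns are as follows.
\begin{itemize}
\item[(E1)] Require $\pi\bef Z_{\mathrm{2nd}}$. Forbid $(\pi\bef Z\bef Z)\rel{equals}(\pi\bef Z_c)$ for $c=0,1$.
\item[(E2)] Forbid $K(J,H)$ and $K(H\bef Z,\,H)$.
\item[(E3)] Forbid $K(B\bef J,\,F)$ and $K(B\bef(F\bef Z),\,F)$.
\item[(E4)] Forbid $(B\bef F\bef Z)\rel{equals}(B\bef F\bef Z_{\mathrm{first}})$.
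\end{itemize}

Suppose that a diagram obeys them. By (E1) and Lemma~\ref{lem:shift}(2), every block position is an end of $\pi$. We prove by induction on $j$ that $U$ is complete up to $j$ and that $b_2,\dots,b_j$ are starts of $H$. For $j=1$ there is nothing to prove. Let $j\ge2$ and $Z^j=z_1\cdots z_p$. Edges lead forwards, so all values of the $z_s$ are at most $j$, and (K2) applies to them.

Each $z_s$ has an $H$-value, since it is an end of $\pi$. By the first part of (E2), $z_1$ has no $H$-value below $j$. By the second part, if $z_s$ has the $H$-value $j$, then $z_{s+1}$ has none below $j$. So $j$ is the only $H$-value of each $z_s$, and $b_j$ is a start of $H$.

Choose $[b_{i_s},z_s]\in\pi$ for each $s$. Then $i_s$ is an $F$-value of $z_s$. Moreover, there is $[b_{i_s},d_h]\in U$, with $2\le h\le j$, such that no start of $H$ lies strictly between $d_h$ and $b_j$. If $h<j$, then $b_h$ would be such a start, by the induction hypothesis. Hence
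\[
[b_{i_s},d_j]\in U\quad\text{and}\quad i_s\le j-1 .
\]
The first part of (E3) gives $i_1\ge j-1$. If $i_s\ge2$, then $[b_{i_s-1},z_{s+1}]\in B\bef(F\bef Z)$, so the second part gives $i_{s+1}\ge i_s-1$; for $i_s=1$ this inequality is trivial. Finally $i_p=1$, for otherwise both sides of (E4) would hold from $b_{i_p-1}$ to the $Z$-position after $z_p$. So the sequence $(i_s)$ begins at $j-1$, ends at $1$, and falls by at most one at each step. It therefore takes all the values $1,\dots,j-1$, and $U$ is complete up to $j$.

For the second claim, let $U$ be complete, and give the $s$-th position of $Z^j$ the $H$-value $j$ and the $F$-value $j-s$. Then $\pi=F$, and the required pattern occurs. Along $Z$ the $F$-values are $1;\,2,1;\,3,2,1;\dots$, so consecutive ones differ. By Lemma~\ref{lem:shift}(1,3), the forbidden patterns of (E1) do not occur. By (K1), neither do those of (E2) and (E3). Finally, $B\bef F$ never ends at the last position of a block, so the left-hand side of (E4) never ends in $Z_{\mathrm{first}}$.
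\end{proof}

\subsection{Comparing two words}

We return to an arbitrary $r$. Consider words with positions
\[
a_0<a_1<\dots<a_n<b_1<\dots<b_m<b_{m+1}\qquad(n,m\ge1),
\]
none of which is the first or the last of the word. The markers $A$ and $B$ hold at the $a_k$ and at the $b_l$, and $A_c,B_c$ split them by parity. The positions $a_1,\dots,a_n$ carry a word $v=v_1\cdots v_n$, and $b_1,\dots,b_m$ carry a word $v'=v'_1\cdots v'_m$, over an alphabet $\Gamma$. For $\gamma\in\Gamma$ we use the markers
\[
A^\gamma=\{a_{k-1}:v_k=\gamma\},\qquad B^\gamma=\{b_{l+1}:v'_l=\gamma\}.
\]
Edges $R$ lead from $\{a_1,\dots,a_n\}$ to $\{b_1,\dots,b_m\}$. If $r=\mathsf{equals}$, we assume in addition that the $b_l$ are those of Section~\ref{sec:equals}, with $N=m+1$, and that $U$ is complete.

\begin{lemma}
\label{lem:match}
There are finitely many required and forbidden patterns with the following property. For $r\ne\mathsf{overlaps}$, some choice of $R$ obeys them iff $v'=v$. For $r=\mathsf{overlaps}$, some choice of $R$ obeys them iff $v'$ is the reversal of $v$.
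\end{lemma}
\begin{proof}
Write $(k,l)$ for $[a_k,b_l]$. For a pattern $X$ consisting of such intervals, put $\sigma X=A\bef X$ and $\tau X=X\bef B$. By Lemma~\ref{lem:shift}(1), $\sigma$ lowers $k$ by one and $\tau$ raises $l$ by one, where possible.

\emph{Tests.} The table defines a \emph{test} $T(X,Y)$ for each $r$. The test occurs iff some $(k,l)\in X$ and $(k',l')\in Y$ satisfy the condition on the right.
\[
\begin{array}{lll}
r&T(X,Y)&\text{condition}\\ \hline
\mathsf{starts}&X\rel{starts}(Y\bef\Sigma)&k=k',\ l\le l'\\
\mathsf{finishes}&X\rel{finishes}(\Sigma\bef Y)&k\ge k',\ l=l'\\
\mathsf{contains}&(\Sigma\bef Y\bef\Sigma)\rel{contains}X&k\ge k',\ l\le l'\\
\mathsf{overlaps}&(\Sigma\bef X)\rel{overlaps}(Y\bef\Sigma)&k\le k',\ l\le l'\\
\mathsf{equals}&X'\rel{equals}Y\ \text{ for }X'\in\{X,\ \tau X,\ X\bef U\bef B\}&k=k',\ l\le l'
\end{array}
\]
The first four lines follow from the definitions: the marker $\Sigma$ lengthens an interval by one position, and every $a_k$ precedes every $b_l$. The last test is a set of three patterns, and occurs if one of them does. Its line holds because, $U$ being complete, $X\bef U\bef B$ consists of the $(k,l'')$ such that $(k,l)\in X$ for some $l\le l''-2$. Note that every test occurs if $X$ and $Y$ share an interval.

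Let $\varepsilon=-1$ if $r=\mathsf{overlaps}$, and $\varepsilon=1$ otherwise. Let $T^\varepsilon(X,Y)$ be $T(X,Y)$ if $\varepsilon=1$, and $T(Y,X)$ if $\varepsilon=-1$. We require $\{a_{n-1}\}\bef R$ and $R\bef\{b_2\}$. For $c=0,1$ and all $\gamma\ne\gamma'$ we forbid
\begin{itemize}
\item[(M1)] $T(\tau R,\,R)$;
\item[(M2)] $T^\varepsilon(\sigma R,\,R)$;
\item[(M3)] $T(\tau\tau R,\ R\bef B_c)$;
\item[(M4)] $T^\varepsilon(\sigma\sigma R,\ A_c\bef R)$;
\item[(M5)] $T(A^\gamma\bef R\bef B^{\gamma'},\ \tau\sigma R)$.
\end{itemize}

\emph{Only if.} The required patterns say that $a_n$ is a start of $R$ and that $b_1$ is an end of $R$. By (M3) and Lemma~\ref{lem:shift}(2), all of $b_1,\dots,b_m$ are ends. By (M4) and the mirror image, all of $a_1,\dots,a_n$ are starts.

Let $r\ne\mathsf{finishes}$, so that a test occurs whenever $k=k'$ and $l\le l'$. If $R$ contained $(k,l)$ and $(k,l')$ with $l<l'$, then (M1) would occur. So $R$ is the graph of a function $f$ from $\{1,\dots,n\}$ onto $\{1,\dots,m\}$. Since $(k,f(k+1))\in\sigma R$ and $(k,f(k))\in R$, (M2) makes $f$ strictly increasing if $\varepsilon=1$, and strictly decreasing if $\varepsilon=-1$.

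Let $r=\mathsf{finishes}$. If $R$ contained $(k,l)$ and $(k',l)$ with $k>k'$, then (M2) would occur. So each $l$ has a unique partner $g(l)$, and $g$ is onto. Since $(g(l),l+1)\in\tau R$ and $(g(l+1),l+1)\in R$, (M1) makes $g$ strictly increasing.

In all cases $n=m$, and $R$ equals
\[
R_\varepsilon=\begin{cases}\{(k,k):1\le k\le n\}&\text{if }\varepsilon=1,\\ \{(k,n+1-k):1\le k\le n\}&\text{if }\varepsilon=-1.\end{cases}
\]
If $(k,l)\in R$ had $v_k=\gamma\ne\gamma'=v'_l$, then $(k-1,l+1)$ would lie in both arguments of (M5). So $R$ links equal letters, as claimed.

\emph{If.} Take $R=R_\varepsilon$. The required patterns occur. Define the \emph{rank} of $(k,l)$ as $l-\varepsilon k$, shifted by a constant so that all of $R$ has rank $0$. Then $\tau$ adds $1$ to the rank, and $\sigma$ adds $\varepsilon$. By the table, $T(X,Y)$ does not occur if all ranks in $X$ exceed all ranks in $Y$.

By Lemma~\ref{lem:shift}(3), $R\bef B_c\subseteq\tau R$ and $A_c\bef R\subseteq\sigma R$. So the arguments of (M1)--(M4), as written, have the ranks $(1,0)$, $(\varepsilon,0)$, $(2,1)$ and $(2\varepsilon,\varepsilon)$, and none of these tests occurs. An interval of the first argument of (M5) has the form $(k-1,l'+1)$, where $(k,l)\in R$, $l'\ge l$, $v_k=\gamma$ and $v'_{l'}=\gamma'$. As $v'_l=\gamma$, we have $l'>l$, so its rank is at least $\varepsilon+2$. The second argument has rank $\varepsilon+1$. Thus (M5) does not occur either.
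\end{proof}

\subsection{Undecidability}

\begin{theorem}
\label{thm:undec}
For each of the five relations $r$ there is $\phi\in\LPH[\{\mathsf{before},r\}]$ such that $\Set(\phi)$ is $\Pi^0_1$-complete, and no computable processor for $\phi$ is correct, monotone and eventually punctual.
\end{theorem}
\begin{proof}
For every formula the problem is in $\Pi^0_1$, since the extensions of a prefix can be enumerated.

Fix a deterministic Turing machine with a one-way infinite tape whose halting problem on inputs $x\in\{0,1\}^*$ is $\Sigma^0_1$-complete. Let $\square$ be its empty cell and $q_0$ its initial state, which is not halting. A \emph{row} is a configuration followed by $\#$. Let $\mathit{Step}$ be the regular language of two-track words whose upper track is a row and whose lower track is its successor row, of the same length. The machine halts on $x$ iff there are rows $C_0,\dots,C_h$, $h\ge1$, and a word $w\in\mathit{Step}^+$ such that $C_0\in q_0x\square^+\#$, the row $C_h$ is halting, and
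\begin{equation}
\label{eq:tracks}
\text{the upper track of $w$ is }C_0\cdots C_{h-1}\quad\text{and its lower track is }C_1\cdots C_h .
\end{equation}

Let $\mathcal L$ consist of the words
\[
\vdash\ \circ\ C_0\cdots C_h\ w'\ \circ\ \dashv ,
\]
annotated with the markers that we need. Here $\circ$ is a filler letter, $h\ge 1$, the $C_i$ are rows, $C_0\in q_0\{0,1\}^*\square^+\#$, and $C_h$ is halting. The word $w'$ is some $w\in\mathit{Step}^+$, reversed if $r=\mathsf{overlaps}$. The positions of $w'\circ$ are $b_1,\dots,b_{m+1}$. If $r=\mathsf{equals}$, we insert the positions $d_j$, blocks $Z^j$ of arbitrary non-zero length and $z_\infty$, and we include the patterns of Lemma~\ref{lem:order}. The language $\mathcal L$ is regular.

Add two copies of the patterns of Lemma~\ref{lem:match}, each with its own edge symbol and markers. The first compares $C_0\cdots C_{h-1}$ with the upper track of $w'$, and the second compares $C_1\cdots C_h$ with the lower track. In each copy, $a_0$ is the position just before $a_1$. By Lemmas~\ref{lem:order} and~\ref{lem:match}, every solution satisfies~\eqref{eq:tracks}, and every halting computation gives a solution.

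Let $u_x$ be the annotated initial part $\vdash\circ\,q_0x$ of a word of $\mathcal L$ with $C_0\in q_0x\square^+\#$. Its markers record only membership in $A$ and in the source of $R$, parity, and the next letter. It does not contain $a_{n-1}$, because at least $\square\#$ follows. So $u_x$ is determined by $x$, and it is a seed. Its last letter announces $\square$, so every word of $\mathcal L$ that begins with $u_x$ has input $x$. Thus some solution begins with $u_x$ iff the machine halts on $x$.

Take $\phi$ and $I$ from Lemma~\ref{lem:scheme}. For every $t\ge t_{u_x}$,
\[
\phi\text{ is settled on $I$ in }\M^{u_x}_t\quad\text{iff}\quad\text{the machine does not halt on }x .
\]
Choosing $t=t_{u_x}$ gives $\Pi^0_1$-hardness. Now run a correct, monotone and eventually punctual processor on the computable stream $\M^{u_x}$. It issues a verdict for $I$ at some time $t\ge t_{u_x}$ iff the machine does not halt on $x$. If the processor were computable, non-halting would be recursively enumerable, which it is not.
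\end{proof}

\section{Related work \& Discussion}
\label{sec:related}

The language and the notion of a proper processor are due to Pitsikalis et al.~\cite{PLL21,PLT23}. Settled verdicts correspond to the good and bad prefixes of Kupferman and Vardi~\cite{KV01}, to the three-valued monitors of Bauer et al.~\cite{BLS11}, and to the tight monitors of Aceto et al.~\cite{AAFIL19}. These works concern regular properties of a single trace, for which automata give the earliest verdict. Theorem~\ref{thm:p} is an adaptation of this idea.

The closest complexity results that we know concern the definitive time point problem of Ronca et al.~\cite{RKGMH18}, which asks whether the answers to a temporal Datalog query can still change. In data complexity it is PSPACE-complete, no harder than evaluating the query, and it is in P for nonrecursive connected queries. \LPH\ behaves differently. It has no recursion and is evaluated in polynomial time, yet settledness can be undecidable for a fixed formula. Undecidability is known for checking first-order temporal integrity constraints~\cite{CN95}, where one quantifies over data. It is also known for evaluating the Allen-based language nfer~\cite{KZ22}, where it depends on recursion and infinite data. Our formulae have neither.

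Satisfiability is undecidable for the logic of Halpern and Shoham~\cite{HS91}, and even for some of its Horn fragments~\cite{BKMRSZ17}. Those proofs impose implications on all intervals. \LPH\ has no such implications, and its negative tests concern single end points. In this it resembles the unary negation fragment~\cite{CS13}, which is decidable over unordered structures. Lemma~\ref{lem:order} shows how a time line restores the missing power. Two of our ingredients are classical: the saturation by colours in Theorem~\ref{thm:conp} is a filtration argument from modal logic, and checking a computation by two comparisons of words, as in~\eqref{eq:tracks}, is used for instance by Baker and Book~\cite{BB74}.

To summarise, of the 128 fragments $\LPH[S]$, 64 have polynomial-time proper processors for all their formulae, two reach coNP-completeness, and 62 contain a formula with no computable proper processor. Under the definition recalled in Section~\ref{sec:stream}, the statement in~\cite{PLT23} that Phenesthe+ is proper therefore cannot hold for the whole language, and no other implementation can repair this. Our results say nothing against the correctness or the monotonicity of the engine. It may also be punctual relative to a weaker, compositional three-valued semantics. Moreover, the maritime scenario of~\cite{PLT23} has only events as temporal inputs, and ground formulae over such inputs are covered by Theorem~\ref{thm:p}. That theorem gives a simple design rule: punctuality stays tractable as long as dynamic inputs are kept out of \textsf{before}.

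Two questions remain open. One is the combined complexity of the decidable cases, where the formula is part of the input. The other is whether the same classification holds for streams that reveal a dynamic interval only when it ends, since our undecidability proof uses the knowledge that no interval from $[0,L]$ is still open.

\end{document}
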